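# Saddlepoint approximations up to the boundary for permutation tests in complete block designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a design with $b$ blocks of $k$ treatments, the likelihood ratio like permutation statistic $\Lambda$ takes values in $[0,\log k!]$. Its saddlepoint tail approximations have been justified only below $\log k$, the level at which its level sets reach the boundary of the admissible domain. We extend them to the rest of the range. For $k\ge5$ the relative error at a level $\lambda$ bounded away from zero is $O(\{b(\log k!-\lambda)\}^{-1/2})$, uniformly in $\lambda$. For $k=3,4$ the same bound holds away from finitely many levels. We identify the leading error as a sum over the facets of the domain and find its limit law under sampling. It follows that the order $b^{-1/2}$ is exact above $\log k$.

## 1. Introduction

Saddlepoint approximations for permutation tests of paired units were given by Robinson (1982). Kolassa and Robinson (2011), building on Robinson, Ronchetti and Young (2003), obtained multivariate approximations of Lugannani–Rice and Barndorff-Nielsen type for likelihood ratio like statistics without a density. Samonenko and Robinson (2015) introduced such a statistic, $\Lambda$, for complete block designs. They showed that its admissible domain is the interior of a polytope and that its maximum is $\log k!$. Assuming a smoothness condition, they proved that the approximations to $\mathbf P(\Lambda\ge\lambda)$ have relative error $O(1/b)$ for $\lambda<\log k-\varepsilon$.

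That range ends at tail probabilities of exponential order $k^{-b}$, whereas the permutation distribution continues to order $(k!)^{-b}$. Above $\log k$ every level set meets the boundary of the polytope. Near the boundary the saddlepoint is unbounded, the tilted covariance degenerates, and only a few blocks contribute to the variation normal to a facet. No normal approximation is available in that direction.

We prove three results about this remaining range.

1. The Barndorff-Nielsen form remains valid. For $k\ge4$ its relative error tends to zero whenever $b(\log k!-\lambda)\to\infty$, and this condition cannot be relaxed. At a fixed level the error is $O(b^{-1/2})$, with at most four exceptional levels when $k\le4$.
2. The error has an explicit leading term contributed by the facets. Including this term reduces the error to $o(b^{-1/2})$.
3. Our conditions, including smoothness, hold with high probability in the usual two-way model. There $\sqrt b$ times the relative error has a nondegenerate limit law, so $\log k$ is exactly where the rate $1/b$ ends.

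For $k=2$, Jin and Robinson (1999) studied the ends of the support of the binomial and Wilcoxon statistics. Niu et al. (2024) justify one-dimensional saddlepoint approximations for resampling distributions, and Kourouklis (1984) bounds tails of likelihood ratio statistics in exponential families. We know of no earlier approximation with vanishing relative error for $\Lambda$ above $\log k$.

The method of tilting separately on small cells comes from Kolassa and Robinson (2011), who follow Osipov (1981). Our smoothness condition is a multiscale relative of that of Albers, Bickel and van Zwet (1976). The correction term compares a Shtarkov (1987) sum with a Jeffreys integral. This comparison is familiar in universal coding, where terms of relative order $n^{-1/2}$ also occur; see Rissanen (1996), Szpankowski (1998) and Jacquet, Shamir and Szpankowski (2021).

Section 2 gives the notation and conditions, and Section 3 describes $\Lambda$ near the boundary. Section 4 states the approximations, and Section 5 treats their accuracy under sampling. The proofs are in Sections 6 and 7.

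## 2. The test statistic and conditions on the design

Fix $k\ge3$ and put $d=k-1$. Let $a_i=(a_{i1},\dots,a_{ik})$ be the observations in block $i$, centred and in increasing order, and let $\bar A_j=b^{-1}\sum_i a_{ij}$. The symbols $\mathbf P$ and $\mathbf E$ refer to independent uniform permutations $\pi_1,\dots,\pi_b$, with the $a_i$ fixed. Put $\bar X_j=b^{-1}\sum_i a_{i\pi_i(j)}$ and
$$
\kappa(t)=b^{-1}\log\mathbf E e^{b\,t\cdot\bar X},\qquad \Lambda(x)=\sup_t\{t\cdot x-\kappa(t)\}.
$$
The test statistic is $\Lambda(\bar X)$. By Theorem 1 of Samonenko and Robinson (2015), the supremum is attained exactly on the relative interior $\Omega$ of
$$
\mathcal P=\Big\{x:\ \sum_jx_j=0,\ \ \sum_{j\in U}x_j\ge\sum_{j\le|U|}\bar A_j\ \text{ for all }U\subset\{1,\dots,k\}\Big\}.
$$

We use coordinates based at a vertex. For $1\le j\le d$ let
$$
g_{ij}=a_{i,j+1}-a_{ij},\qquad Y_{ij}=\sum_{p\le j}(a_{i\pi_i(p)}-a_{ip}),\qquad y_j=b\sum_{p\le j}(x_p-\bar A_p),\qquad\theta_j=t_{j+1}-t_j,
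$$
and let $Y$ have coordinates $Y_j=\sum_iY_{ij}$. Two facts will be used repeatedly:

- Each $Y_{ij}$ is either zero or at least the gap $g_{ij}$.
- The identity contributes $0$ to $Y$. The transposition $(j,j+1)$ contributes $g_{ij}$ to $Y_j$ and nothing to the other coordinates.

With $K(\theta)=\log\mathbf Ee^{-\theta\cdot Y}$ we have
$$
L(y):=\sup_\theta\{-\theta\cdot y-K(\theta)\}=b\Lambda(x).
$$
For $x\in\Omega$, write $\theta=-\nabla L(y)$ for the saddlepoint, $\mathbf P_\theta$ for the tilted law and $V=K''(\theta)$. Define
$$
\nu(dy)=e^{L(y)}\mathbf P(Y\in dy),\qquad J(dy)=(2\pi)^{-d/2}|V|^{-1/2}dy .
$$
The formal saddlepoint density amounts to replacing $\nu$ by $J$. For a weight function $\phi$, the image of $\phi J$ under $L$ has density
$$
\gamma(\phi;v)=(2\pi)^{-d/2}\int_{\{L=v,\ x\in\Omega\}}\phi\,|V|^{-1/2}|\theta|^{-1}\,dA,
$$
where $dA$ is surface measure. This density can be computed in any smooth coordinates. Polar coordinates for $\theta$ give
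$$
\gamma(v):=\gamma(1;v)=(2\pi)^{-d/2}\int_{|e|=1}\frac{|V|^{1/2}|\theta|^d}{\theta\cdot V\theta}\,de. \tag{1}
$$
Here $\theta$ is the point of the ray through $e$ at which $L=v$, and rays with no such point contribute zero.

For $I\subset\{1,\dots,d\}$, let $y^I$ be the mean of $Y$ given the event $\{Y_j=0\text{ for }j\in I\}$, and let $e^{-\ell_I}$ be the probability of this event. Then $L(y^I)=\ell_I$. Indeed, Jensen's inequality gives $L(y^I)\le\ell_I$, and equality is approached by letting $\theta_j\to\infty$ for $j\in I$ with the other coordinates zero. The numbers $\ell_I/b$ are the logarithms of the multinomial coefficients $k!/(k_1!\cdots k_r!)$. We call them *critical values*.

We impose the following conditions, for a constant $M\ge1$ and every $j$.

**(B1)** $\sum_i|a_i|^4\le Mb$.

**(B2)** $\#\{i:g_{ij}\le h\}\le Mbh$ for all $h>0$.

**(B3)** For $M/b\le h\le1$ and $|\xi|\le(bh)^2$,
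$$
\sum_{i:\,g_{ij}\le h}\{1-\cos(\xi g_{ij}/h)\}\ge M^{-1}bh\min(\xi^2,1).
$$

They are verified for sampled data in Theorem 3. Integrating (B2), and letting $\xi\to0$ in (B3), we get
$$
\sum_ie^{-\tau g_{ij}}\le\frac{Mb}\tau\quad(\tau>0),\qquad \sum_{i:\,g_{ij}\le h}g_{ij}^2\ge\frac{2bh^3}M\quad(M/b\le h\le1). \tag{2}
$$
Throughout, $b$ is large. Unless stated otherwise, $c$, $C$ and the constants implied by $O$ and $\asymp$ depend only on $k$, $M$ and, where it appears, $\varepsilon$.

## 3. The properties of $\Lambda$ near the boundary

By symmetry it is enough to study points whose coordinates are nearly increasing. Let
$$
\mathcal R=\{y:\ y_j>0,\ x_{j+1}-x_j>-2b^{-1/3}\text{ for }1\le j\le d\},
$$
which is convex, and put
$$
w_j=(by_j)^{1/4},\qquad s_j=w_j^3/b,\qquad\tau_j=\max(1,\theta_j).
$$
The first lemma shows that, under the tilted law, $Y_j$ behaves like a sum of about $w_j^2$ terms, with standard deviation about $s_j$.

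**Lemma 1.** *Assume (B1)–(B3). If $y\in\mathcal R$, then $x\in\Omega$ and:*

*(i) $\theta_j\ge-Cb^{-1/3}$ and $|x_{j+1}-x_j|\le C|\theta_j|$;*

*(ii) $cw_j^2\le b/\tau_j\le C(1+w_j^2)$;*

*(iii) $V\succeq cb^{-2}\operatorname{diag}(w_j^4+w_j^6)$, and in particular $J\le C\,dw$;*

*(iv) if $w_j\ge1$ and $p\ge2$, then $\sum_i\mathbf E_\theta(Y_{ij}/s_j)^p\le C_pw_j^{2-\min(p,4)}$.*

The second lemma shows that $L$ is well behaved up to the boundary as a function of $w$. Put $\sigma=1+|\nabla_wL|$, and let $w^I$ correspond to $y^I$.

**Lemma 2.** *Assume (B1)–(B3). On $\mathcal R$:*

*(i) $\nabla_wL$ is Lipschitz in $w$ with constant $C$, and $|\partial L/\partial w_j|\le Cw_j$;*

*(ii) $|w-w^I|+|L-\ell_I|^{1/2}\le C\sigma$, where $I=\{j:\theta_j\ge1\}$;*

*(iii) $w_j^2\le C(1+b\log k!-L)$.*

## 4. Saddlepoint approximations for $\Lambda$

Let $Q_d$ be the upper tail function of $\chi^2_d$, and put
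$$
\ell=bu^2/2,\qquad G(u)=\Gamma(d/2)\,\ell^{1-d/2}\gamma(\ell),\qquad u^*=u-\frac{\log G(u)}{bu}.
$$
For $u^2/2<\log k$ this is the function $G$ of Kolassa and Robinson (2011) and Samonenko and Robinson (2015). For larger $u$ it is the same integral, taken over the part of the level set inside $\Omega$. Define
$$
N=b\log k!-\ell,\qquad\Delta=1+\min_I|\ell-\ell_I|,\qquad
\eta=\begin{cases}\Delta^{-1/2},&k=3,\\ N^{-1/2}\log(2+N/\Delta),&k=4,\\ N^{-1/2},&k\ge5.\end{cases}
$$

**Theorem 1.** *Assume (B1)–(B3) and let $\varepsilon>0$. There is $\eta_0=\eta_0(k,M,\varepsilon)>0$ such that, uniformly over all $u\ge\varepsilon$ with $u^2/2<\log k!$ and $\eta\le\eta_0$,*
$$
\mathbf P(\Lambda(\bar X)\ge u^2/2)=Q_d(bu^{*2})\{1+O(\eta)\}. \tag{3}
$$
*If also $u^2/2\le\log k!-\varepsilon$, then*
$$
\mathbf P(\Lambda(\bar X)\ge u^2/2)=\Big[Q_d(bu^2)+\frac{\ell^{d/2-1}e^{-\ell}}{\Gamma(d/2)}\{G(u)-1\}\Big]\{1+O(\eta)\}. \tag{4}
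$$

*Remark.* On $\varepsilon\le u^2/2\le\log k!-\varepsilon$ the error is $O(b^{-1/2})$ when $k\ge5$. The same is true for $k=3,4$ at any fixed distance from the critical values. Near those values we lose at most a factor $\log b$ when $k=4$. When $k=3$ we obtain no approximation in a window of width $O(1/b)$ about $\log3$. Below $\log k-\varepsilon$, the bound $O(1/b)$ of Samonenko and Robinson (2015) is the stronger one.

The condition $N\to\infty$ is necessary. If $N$ is bounded, Lemmas 2(iii) and 3(a) show that the tail contains a bounded number of the $(k!)^b$ arrangements. The tail probability then has jumps comparable to its value, so no continuous function can approximate it with vanishing relative error.

To describe the leading error we need two more quantities. The first belongs to the facet $y_l=0$, one of $\binom kl$ congruent facets. Using a prime for deletion of coordinate $l$, let
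$$
K^{(l)}(\theta')=\log\mathbf E[e^{-\theta'\cdot Y'};\,Y_l=0].
$$
Define $L^{(l)}$, $J^{(l)}$ and $\gamma_l$ from $K^{(l)}$, in dimension $d-1$, as $L$, $J$ and $\gamma$ were defined from $K$. Thus $L^{(l)}/b$ is the boundary value of $\Lambda$ found in Theorem 3 of Samonenko and Robinson (2015).

The second belongs to the paired design with gaps $g_{1l},\dots,g_{bl}$. It is half the difference between the total masses of $\nu$ and $J$ for that design:
$$
D_l=\frac12\sum_{B\subset\{1,\dots,b\}}\sup_{\theta\in\mathbb R}\frac{\exp(-\theta\sum_{i\in B}g_{il})}{\prod_i(1+e^{-\theta g_{il}})}-\frac1{2\sqrt{2\pi}}\int_{\mathbb R}\Big\{\sum_i\frac{g_{il}^2}{4\cosh^2(\theta g_{il}/2)}\Big\}^{1/2}d\theta .
$$
It does not depend on $u$ or on the scale of the gaps.

**Theorem 2.** *Suppose that a sequence of designs satisfies (B1)–(B3) with fixed $M$, and also*

**(B4)** $b\min_{i,j}(g_{ij}+g_{i,j+1})\to\infty$.

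*If $u^2/2\in(\log k,\log k!)$ is fixed and not critical, then*
$$
\mathbf P(\Lambda(\bar X)\ge u^2/2)=Q_d(bu^{*2})\Big\{1+\sum_{l=1}^{d}\binom kl D_l\frac{\gamma_l(\ell)}{\gamma(\ell)}+o(b^{-1/2})\Big\}. \tag{5}
$$
*The same holds with the square bracket in (4) in place of $Q_d(bu^{*2})$.*

## 5. Accuracy under sampling

Now let the rows be random, and write $\Pr$ for their law. We assume:

**(S)** The $a_i$ are independent and identically distributed, with finite fourth moment. Each gap $g_{1j}$ has a bounded density that is right continuous and positive at $0$. For $j\ne p$, $\Pr(g_{1j}\le h,\ g_{1p}\le h)=o(h)$ as $h\to0$.

**Theorem 3.** *Assume (S).*

*(a) For each $\delta>0$ there is $M$ such that (B1)–(B3) hold with probability at least $1-\delta$ for all large $b$. Condition (B4) holds in probability.*

*(b) If $u^2/2\in(\log k,\log k!)$ is not critical, then*
$$
\sqrt b\,\Big\{\frac{\mathbf P(\Lambda(\bar X)\ge u^2/2)}{Q_d(bu^{*2})}-1\Big\}\ \Longrightarrow\ \sum_{l=1}^dc_l(u)\,\mathcal D_l .
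$$
*The constant $c_l(u)$ is positive if $u^2/2>\log\binom kl$ and zero otherwise. The $\mathcal D_l$ are independent. Their common law depends neither on $k$ nor on the law of the rows, and its support is unbounded below. In particular, the relative error is not $o(b^{-1/2})$ in probability.*

*Remark.* Consider observations $\alpha_i+\mu_j+e_{ij}$, where the errors are independent with a common square integrable density and finite fourth moment. Then (S) holds when the $\mu_j$ are equal. It holds for arbitrary $\mu_j$ if the density is positive on a half line.

To see this, let $f_p$ and $F_p$ be the density and distribution function of $\mu_p+e_{1p}$. The density of a gap at $h$ is a finite sum of integrals
$$
\int f_p(z)f_q(z+h)\prod_{r\in U}F_r(z)\prod_{r\notin U\cup\{p,q\}}\{1-F_r(z+h)\}\,dz.
$$
These are bounded by the Cauchy–Schwarz inequality, continuous because translation is continuous in $L^2$, and positive at $h=0$ in the stated cases. Two gaps of size at most $h$ require two different pairs of observations to be within $h$. This has probability at most $Ch\sup_z\Pr(|e_{11}-z|\le h)=O(h^{3/2})$.

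Normal, exponential and, under the null hypothesis, uniform errors are therefore covered. Ranks and tied data are not, and the squared exponential density is not square integrable. Since Theorem 1 is uniform in $u$, it can be applied at the observed value of the statistic.

## 6. Proofs of the lemmas of Section 3

**Proof of Lemma 1.** Let $\bar g_j=b^{-1}\sum_ig_{ij}$, so that $\bar g_j\ge c$ by (2). With $y_0=y_k=0$,
$$
x_{j+1}-x_j=\bar g_j+(y_{j+1}-2y_j+y_{j-1})/b. \tag{6}
$$
Let $y\in\mathcal R$ and $|U|=l$, where $1\le l\le d$. Then $\sum_Ux_j\ge\sum_{j\le l}x_j-2k^2b^{-1/3}$, so the inequality for $U$ in the definition of $\mathcal P$ is strict if $y_l>2k^2b^{2/3}$. Otherwise (6) gives $x_{l+1}-x_l\ge c$. Then $x_1,\dots,x_l$ are the $l$ smallest coordinates, and the inequality is strict because $y_l>0$. Hence $x\in\Omega$.

Pairing permutations that differ by exchanging positions $p$ and $q$ gives
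$$
x_q-x_p=\frac1b\sum_i\mathbf E_\theta\big[\delta_i\tanh\{(t_q-t_p)\delta_i/2\}\big],\qquad\delta_i=|a_{i\pi_i(q)}-a_{i\pi_i(p)}|.
$$
This has the sign of $t_q-t_p$, and its modulus is at most $C|t_q-t_p|$. A permutation ordered like $t$ has probability at least $1/k!$ in every block. For that permutation $\delta_i\ge g_{ij}$, for some $j$ not depending on $i$. So (2) gives $|x_q-x_p|\ge c\min(|t_q-t_p|,1)$, and (i) follows.

In block $i$ the tilted probabilities are $\exp(-\sum_j\theta_jY_{ij})/\mathcal Z_i$. By (B1), $Y_{ij}\le Cb^{1/4}$, so (i) gives $1\le\mathcal Z_i\le C$. Therefore
$$
\mathbf P_\theta(\pi_i=\mathrm{id})\ge c,\qquad\mathbf P_\theta(\pi_i=(j,j+1))\ge ce^{-\tau_jg_{ij}}, \tag{7}
$$
and every permutation has probability at most $Ce^{-\theta_jY_{ij}}$. If $\theta_j\ge1$, it follows that $\mathbf E_\theta Y_{ij}^p\le C_p\theta_j^{-p}e^{-\theta_jg_{ij}/2}$ for $p\ge1$. By (2),
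$$
\sum_i\mathbf E_\theta Y_{ij}^p\le C_pb\tau_j^{-p-1}. \tag{8}
$$
If $\theta_j<1$, (8) holds for $p\le4$ by (B1).

Taking $p=1$ gives the first inequality in (ii). The second is trivial if $\tau_j>b/M$. Otherwise (7) and (2), with $h=1/\tau_j$, give $y_j\ge cb\tau_j^{-2}$, which proves it. Part (iv) follows from (ii) and (8), together with $Y_{ij}\le Cs_j$ when $\theta_j<1$ and $p>4$.

Write a variance as a sum over pairs of outcomes and keep only the pairs in (7). This gives $V\succeq c\operatorname{diag}(v_j)$, where $v_j=\sum_ig_{ij}^2e^{-\tau_jg_{ij}}$. There are three cases.

- If $\tau_j\le b/M$, then $v_j\ge cb\tau_j^{-3}$ by (2).
- If $b/M<\tau_j\le Mb$, then $w_j\le C$, and $v_j\ge cb^{-2}$ by (2) with $h=M/b$.
- If $\tau_j>Mb$, then $w_j\le C$, and (B2) gives $g_{ij}\ge1/(Mb)>1/\tau_j$ for all $i$. Since $ze^{-\tau_jz}$ decreases for $z\ge1/\tau_j$, we have $y_j\le C\sum_ig_{ij}e^{-\tau_jg_{ij}}\le Cbv_j$.

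In each case $v_j\ge cb^{-2}(w_j^4+w_j^6)$. As $dy_j=4s_j\,dw_j$, this proves (iii). ∎

**Proof of Lemma 2.** We have
$$
\frac{\partial L}{\partial w_j}=-4\theta_js_j,\qquad\frac{\partial^2L}{\partial w_j\partial w_p}=16s_js_p(V^{-1})_{jp}-12\cdot1_{\{j=p\}}\frac{\theta_jw_j^2}b .
$$
By Lemma 1 the first is $O(w_j)$ and the second is bounded. Each $w_j$ is monotone along a segment in $y$, so the $w$-length of such a segment is comparable to the $w$-distance between its ends. This proves (i). A closed convex function is continuous along segments in its domain, so the resulting bounds on increments of $L$ extend to the closure of $\mathcal R$.

For $j\notin I$, coordinates $j$ and $j+1$ of the point $x$ corresponding to $y^I$ are equal. By (6) and Lemma 1(i), the second difference of $y-y^I$ at such a $j$ is $O(b|\theta_j|)$. For $j\in I$ the value of $y-y^I$ is $y_j$, and at $0$ and $k$ it is zero. These data determine $y-y^I$ linearly, so
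$$
|y-y^I|\le C\Big(\sum_{j\in I}y_j+b\sum_{j\notin I}|\theta_j|\Big). \tag{9}
$$
For $j\in I$, Lemma 1(ii) gives $w_j\le C\sigma$ and $y_j\le C\sqrt b\,w_j$. For $j\notin I$ it gives $w_j\asymp\sqrt b$, and hence $\sqrt b|\theta_j|\le C\sigma$ and $|w_j-w_j^I|\le Cb^{-1/2}|y_j-y_j^I|$. Thus $|w-w^I|\le C\sigma$. Part (i) then gives $|L-\ell_I|\le C\sigma^2$, proving (ii).

Finally,
$$
b\log k!-L=\theta\cdot y+\sum_i\log\mathcal Z_i \tag{10}
$$
is the sum of the entropies of the tilted permutations. If $\tau_j\le b/M$, then by (2) at least $cb/\tau_j$ blocks have $g_{ij}\le1/\tau_j$. By (7) each of these has entropy at least $c$. If $\tau_j>b/M$, then $w_j\le C$. With Lemma 1(ii), this proves (iii). ∎

## 7. Proofs of the theorems of Sections 4 and 5

### 7.1. Local estimates

Let $\Xi$ have $k$ independent coordinates with a common smooth density supported in $[0,1]$. Let $\chi(x)$ be the probability that $x+b^{-1/3}\Xi$ has increasing coordinates. The $k!$ images of $\chi$ under permutations of the coordinates sum to one. Its derivatives of order $p$ in $y$ are $O(b^{-2p/3})$.

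Put $f(v)=e^{-v}1_{\{v\ge0\}}$ and
$$
H(\phi)=e^\ell\,\mathbf E[\phi(Y);\,L(Y)\ge\ell]=\int\phi\,f(L-\ell)\,d\nu .
$$
By symmetry,
$$
e^\ell\,\mathbf P(L(Y)\ge\ell)=k!\,H(\chi),\qquad\gamma(\ell)=k!\,\gamma(\chi;\ell). \tag{11}
$$

Take a smooth partition of unity $\psi_1,\psi_2,\dots$ on $[0,\infty)$, with $\psi_n$ supported in $[n-1,n+1]$ and with derivatives bounded uniformly in $n$. For $m\in\{1,2,\dots\}^d$ define a cell and a weight by
$$
W_m=\{y:|w_j-m_j|\le1\text{ for all }j\},\qquad\phi_m=\chi\prod_j\psi_{m_j}(w_j).
$$
We keep only the cells that meet the support of $\chi$ within $\mathcal P$. Their sides in $y$ are $O(\sqrt b)$. So they, and all points within a bounded $w$-distance of them, lie in the closure of $\mathcal R$.

Let $\sigma_m$ be the value of $\sigma$ at $w=m$, and put
$$
\underline m=\min_jm_j,\qquad\beta_m=\sup_{W_m}e^{-|L-\ell|}.
$$
The *type* of a cell is an index $j$ maximizing $|\partial L/\partial w_j|$ at $m$. By Lemma 2(i), $m_j\ge c\sigma_m$ for this $j$. Fix a large constant $R_0$. Call a cell *steep* if $\sigma_m\ge R_0$, and *regular* if it is steep and $\underline m\ge R_0$. Throughout a steep cell of type $j$ we have $|\partial L/\partial w_j|\asymp|\nabla_wL|\asymp\sigma_m$.

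**Lemma 3.** *Assume (B1)–(B3).*

*(a) Every cell satisfies $H(\phi_m)\le C\beta_m/\sigma_m$. The same bound holds for $\gamma(\phi_m;\ell)$ if the cell is steep or $d\ge3$.*

*(b) A regular cell satisfies $|\partial_v\gamma(\phi_m;v)|\le C\sigma_m^{-2}$ and*
$$
\Big|H(\phi_m)-\int_0^\infty e^{-v}\gamma(\phi_m;\ell+v)\,dv\Big|\le C\frac{\beta_m}{\sigma_m}\big(\underline m^{-2}+\sigma_m^{-2}\big).
$$

*(c) If $\underline m\ge R_0$, then $|\int\phi_m\,d(\nu-J)|\le C\underline m^{-2}$.*

**Proof.** Let $y^0$ and $\theta^0$ correspond to $w=m$, and evaluate $s_j$ and $\tau_j$ there. Put
$$
L_0(y)=L(y)-L(y^0)+\theta^0\cdot(y-y^0).
$$
Then $\nu(dy)=e^{L_0(y)}\mathbf P_{\theta^0}(Y\in dy)$. As a function of $w$, $L_0$ vanishes with its gradient at $m$. Its Hessian is bounded on the cell, by Lemmas 1(ii) and 2(i). Hence $0\le L_0\le C$ on the cell.

*Part (a).* The bound for $H$ is immediate if the cell is not steep. For a steep cell of type $j$, summing over unit intervals of values of $L$ reduces it to
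$$
\mathbf P_{\theta^0}(Y\in W_m,\ v\le L(Y)\le v+1)\le C/\sigma_m\quad\text{for all }v. \tag{12}
$$
Put $h=1/\tau_j$, so that $bh\asymp m_j^2$ and $bh^3\asymp s_j^2$. Let $B$ be the random set of blocks with $g_{ij}\le h$ and $\pi_i\in\{\mathrm{id},(j,j+1)\}$. By (2) and (7), $\sum_Bg_{ij}^2$ has mean at least $cs_j^2$. Its variance is at most $h^2$ times its mean. By Chebyshev's inequality it exceeds half its mean, except with probability $O(m_j^{-2})$.

Condition on such a $B$ and on the permutations outside $B$. Only $Y_j$ remains random. It is a constant plus $\sum_Bg_{ij}\epsilon_i$, where the $\epsilon_i$ are independent Bernoulli variables with parameters in $[c,1-c]$. The event in (12) confines $Y_j$ to an interval of length $Cs_j/\sigma_m$. By the Berry–Esseen theorem its conditional probability is at most $C(\sigma_m^{-1}+h/s_j)\le C(\sigma_m^{-1}+m_j^{-1})$. This proves (12).

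For $\gamma(\phi_m;\ell)$ we may suppose that the cell meets $\{L=\ell\}$, so that $\beta_m=1$. In a steep cell, write the level set as a graph over the coordinates other than $w_j$ and use $J\le C\,dw$. This gives the bound.

In any other cell, Lemmas 1 and 2 give a fixed set $I$ such that $w_j\le C$ and $\theta_j\ge cb$ for $j\in I$, while $w_j\asymp\sqrt b$ for $j\notin I$. Use the coordinates $z_j=w_j^2$ for $j\in I$ and $z_j=w_j$ otherwise. Lemma 1(iii) gives $J\le C\,dz$. For $j\in I$ we have $|\partial L/\partial z_j|=2\theta_jz_j/b\ge cz_j$. Together with (9), this gives $|\nabla_zL|\ge c|z-z^I|$, where $z^I$ corresponds to $y^I$.

Split the level set according to which partial derivative is largest. Since $L$ is convex in each $y_j$, each piece projects at most two-to-one along the corresponding axis. Its contribution is at most $C\int|z'-(z^I)'|^{-1}dz'$, taken over a set of bounded diameter in $\mathbb R^{d-1}$. This is bounded when $d\ge3$.

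*Parts (b) and (c): the local expansion.* Suppose that $\underline m\ge R_0$. Now put $z_j=(y_j-y_j^0)/s_j$, and define $Z$ from $Y$ in the same way. Under $\mathbf P_{\theta^0}$, $Z$ has mean zero and rate function $L_0$. Let $\Sigma$, $\kappa_3$ and $\varphi$ be its covariance, third cumulant tensor and characteristic function.

Apply Lemma 1(iii) and (iv) at the saddlepoints of the cell. There the cumulant generating function of $Z$ has Hessian comparable to the identity, and its derivatives of order $p\ge3$ are $O(\underline m^{2-\min(p,4)})$. Differentiating the saddlepoint equation gives the same bounds for $L_0$. With $\bar z=\Sigma^{-1}z$, Taylor's formula yields
$$
L_0=\tfrac12z\cdot\bar z-\tfrac16\kappa_3[\bar z,\bar z,\bar z]+O(\underline m^{-2}),
$$
$$
\log|L_0''|=-\log|\Sigma|-\operatorname{tr}\big(\Sigma^{-1}\kappa_3[\bar z,\cdot,\cdot]\big)+O(\underline m^{-2}).
$$
So on the cell the saddlepoint density $q=(2\pi)^{-d/2}|L_0''|^{1/2}e^{-L_0}$ satisfies
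$$
q=q_1+O(\underline m^{-2}), \tag{13}
$$
where $q_1$ is the one-term Edgeworth density, with Fourier transform $\hat q_1(\xi)=e^{-\xi\cdot\Sigma\xi/2}(1-\mathrm i\kappa_3[\xi,\xi,\xi]/6)$. Expanding the logarithm of each factor of $\varphi$ and using Lemma 1(iv), we also get
$$
|\varphi(\xi)-\hat q_1(\xi)|\le C\underline m^{-2}(1+|\xi|)^6e^{-c|\xi|^2},\qquad|\xi|\le\underline m^{1/4}. \tag{14}
$$

For (c), the function $\Phi=\phi_me^{L_0}$ has bounded support and bounded derivatives in $z$. Thus $|\hat\Phi(\xi)|\le C_p(1+|\xi|)^{-p}$ for every $p$. Fourier inversion, (13) and (14) give $\mathbf E_{\theta^0}\Phi(Z)=\int\Phi q+O(\underline m^{-2})$, which is (c).

*Part (b): the discontinuous weight.* Let the cell be regular and of type $j$. The idea is that smoothness of the law of $Z$ is needed only in direction $j$. Choose smooth functions $0\le f_-\le f\le f_+$ that equal $f$ outside $[-\sigma_m^{-2},\sigma_m^{-2}]$ and satisfy $|f_\pm^{(p)}(v)|\le C_p\sigma_m^{2p}e^{-|v|}$. Put $\Phi_\pm=\phi_me^{L_0}f_\pm(L-\ell)$.

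In the integral for $\hat\Phi_\pm$, replace the variable $z_j$ by $v=L$. The Jacobian is of order $\sigma_m^{-1}$. For fixed $v$, both $z_j$ and $\sigma_m$ times the Jacobian have bounded derivatives in the remaining variables. This holds because $L/\sigma_m$ has bounded derivatives and its $j$th partial derivative is bounded away from zero. Integrate by parts in the remaining variables, treating $e^{\mathrm i\xi_jz_j}$ as part of the amplitude. No derivative falls on $f_\pm$, and we obtain
$$
|\hat\Phi_\pm(\xi)|\le C_p\frac{\beta_m}{\sigma_m}\Big(\frac{1+|\xi_j|}{1+|\xi|}\Big)^p. \tag{15}
$$
The same substitution gives $\int\Phi_\pm\le C\beta_m/\sigma_m$ and $\int(\Phi_+-\Phi_-)\le C\beta_m\sigma_m^{-3}$. Direct integration by parts in $z$ gives
$$
|\hat\Phi_\pm(\xi)|\le C_p\beta_m(\sigma_m^3/|\xi|)^p. \tag{16}
$$

By (7), a block with $g_{ij}\le h=1/\tau_j$ contributes to $|\varphi(\xi)|^2$ a factor at most $1-c\{1-\cos(\xi_jg_{ij}/s_j)\}$. If $|\xi|\le\sigma_m^4\le Cm_j^4$, then $|\xi_j|h/s_j\le Cm_j^3\le(bh)^2$. So (B3) applies, and
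$$
|\varphi(\xi)|\le e^{-c\min(\xi_j^2,\,m_j^2)}\le C_p(1+|\xi_j|)^{-p},\qquad|\xi|\le\sigma_m^4. \tag{17}
$$

We now bound $\int|\hat\Phi_\pm||\varphi-\hat q_1|$, taking $p$ large. On $|\xi|\le\underline m^{1/4}$ use (14) and (15). Outside this ball, the term in $\hat q_1$ is controlled by (15) and Gaussian decay. For the term in $\varphi$, use (15) and (17) when $|\xi|\le\sigma_m^4$, and use (16) otherwise. With (13), this gives
$$
\Big|\mathbf E_{\theta^0}\Phi_\pm(Z)-\int\Phi_\pm q\Big|\le C\beta_m\sigma_m^{-1}(\underline m^{-2}+\sigma_m^{-2}).
$$
The quantity $H(\phi_m)$ lies between the two expectations. The quantity $\int\phi_mf(L-\ell)\,dJ=\int_0^\infty e^{-v}\gamma(\phi_m;\ell+v)\,dv$ lies between the two integrals. The displayed bound in (b) follows.

It remains to bound the derivative. Let $\varrho=(2\pi)^{-d/2}|V|^{-1/2}\prod_j(4w_j^3/b)$ be the density of $J$ in $w$. On regular cells $\varrho\le C$ and $|\nabla_w\log\varrho|\le C/\underline m$, by the third derivative bound above. If $\phi$ is smooth and supported in regular cells, the divergence theorem gives
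$$
\partial_v\gamma(\phi;v)=\int_{L=v}\operatorname{div}_w\Big(\frac{\phi\varrho\nabla_wL}{|\nabla_wL|^2}\Big)\frac{dA}{|\nabla_wL|}.
$$
For $|\phi|\le1$, the part of this integral over $W_m$ is at most
$$
C\sigma_m^{-2}\Big(\sup_{W_m}|\nabla_w\phi|+\underline m^{-1}+\sigma_m^{-1}\Big) \tag{18}
$$
in absolute value. Taking $\phi=\phi_m$ completes the proof. ∎

Let $\mathcal M(v)$ be the set of cells containing a point with $|L-v|\le1$.

**Lemma 4.** *Fix $j$ and all coordinates of $m$ other than $m_j$. Then $\mathcal M(v)$ contains at most $C$ such cells of type $j$.*

**Proof.** By Lemma 2(ii), only a bounded number of cells are not steep. For a steep cell in $\mathcal M(v)$, the value of $L$ at $m$ is within $C\sigma_m$ of $v$. If $R_0$ is large, Lemma 2(i) shows that, on the line through $m$ in direction $j$, $L$ crosses $v$ with nonzero derivative within a bounded distance of $m$. A convex function of $y_j$ has at most two such crossings. ∎

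*Remark.* Lemmas 1 and 3(c) also hold for $k=2$, with the same proofs. Lemmas 1–4 also hold on the facet $y_l=0$, with $K^{(l)}$ in place of $K$, dimension $d-1$, and sets $I$ containing $l$. Indeed, given $Y_l=0$, the permutations are independent and uniform on the subgroup preserving $\{1,\dots,l\}$. This subgroup contains the identity and every $(j,j+1)$ with $j\ne l$, and these are what the proofs use for the remaining coordinates. Finally, Lemma 3(b) is unaffected if $\phi_m$ is multiplied by a nonnegative function with bounded derivatives in $w$.

### 7.2. Proof of Theorem 1

Taking $\eta_0$ small makes $N$ and $b$ large. When $d=2$ it also makes $\Delta$ large, so that by Lemma 2(ii) only steep cells meet $\{L=\ell\}$. Every cell then satisfies
$$
|H(\phi_m)-\gamma(\phi_m;\ell)|\le C\beta_m\sigma_m^{-1}(\underline m^{-2}+\sigma_m^{-1}). \tag{19}
$$
For regular cells this follows from Lemma 3(b) and an integration by parts in $v$. For the other cells the last factor is bounded below, and Lemma 3(a) applies.

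By Lemma 2, a cell in $\mathcal M(\ell)$ has all $m_p\le C\sqrt N$, and $\sigma_m\ge c(\sqrt\Delta+|m-w^I|)$ for some $I$. If its type is $j$, then $m_j^{-2}\le C\sigma_m^{-1}$. Let a prime denote deletion of coordinate $j$, and put $r=\sqrt\Delta+|m'-(w^I)'|$. By Lemma 4, the sum of the bounds (19) over $\mathcal M(\ell)$ is at most
$$
C\sum_{j,I}\ \sum_{m'\in[1,C\sqrt N]^{d-1}}\Big(\frac1{r^2}+\frac1r\sum_{p\ne j}\frac1{m_p^2}\Big)\le C\begin{cases}\Delta^{-1/2},&d=2,\\ \log(2+N/\Delta),&d=3,\\ N^{(d-3)/2},&d\ge4.\end{cases}
$$
Here, in the second term, we drop coordinate $p$ from $r$ and sum over $m_p$ first. In each case the bound equals $C\eta N^{(d-2)/2}$.

To include all cells, note that $\beta_m\le C\sum_{n\in\mathbb Z}e^{-|n|}1\{W_m\in\mathcal M(\ell+n)\}$. Replacing $\ell$ by $\ell+n$ multiplies the preceding bound by at most a fixed power of $1+|n|$. Hence (11) gives
$$
\big|e^\ell\,\mathbf P(L(Y)\ge\ell)-\gamma(\ell)\big|\le C\eta N^{(d-2)/2}. \tag{20}
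$$

Next we bound $\gamma(\ell)$ from below. In (1), keep only the directions $e$ whose coordinates are positive and within a factor 2 of each other. Along such a ray $\theta=\rho e$, we have $y\in\mathcal R$, and $L$ increases from $0$ to $b\log k!$. At the point where $L=\ell$ we have $\rho\ge c$, because $L\le Cb\rho^2$ and $u\ge\varepsilon$.

At this point we also have $N\le Cb/\rho$. This is trivial for bounded $\rho$. Otherwise it follows from (10), (8), (2) and $\log\mathcal Z_i\le C\sum_je^{-\theta_jg_{ij}}$. So $b/\rho$ is large, and Lemma 1 shows that all eigenvalues of $V$ are of order $b\rho^{-3}$. The integrand in (1) is therefore of order $(b/\rho)^{(d-2)/2}$, and
$$
\gamma(\ell)\ge cN^{(d-2)/2}. \tag{21}
$$
By (20) and (21), the tail probability is $e^{-\ell}\gamma(\ell)\{1+O(\eta)\}$.

There are $O(b^{d/2})$ cells, so Lemma 3(a) and (21) give $|\log G(u)|\le C\log b$. Moreover,
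$$
\frac{bu^{*2}}2=\ell-\log G+\frac{(\log G)^2}{4\ell},\qquad Q_d(2v)=\frac{v^{d/2-1}e^{-v}}{\Gamma(d/2)}\{1+O(1/v)\}.
$$
Consequently
$$
Q_d(bu^{*2})=e^{-\ell}\gamma(\ell)\{1+O(b^{-1}\log^2b)\}. \tag{22}
$$
Since $\eta\ge cb^{-1/2}$, this proves (3). If $N\ge\varepsilon b$, then $G\ge c$ by (21). The square bracket in (4) is then $e^{-\ell}\gamma(\ell)\{1+O(1/b)\}$, which proves (4). ∎

### 7.3. Proof of Theorem 2

Constants may now depend on $u$. Put $n_b=b^{(d-3)/2}$. By (21) and (22), it suffices to show that
$$
k!\{H(\chi)-\gamma(\chi;\ell)\}=\sum_l\binom klD_l\gamma_l(\ell)+o(n_b). \tag{23}
$$
Values of $L$ above $\ell+\sqrt b$ contribute negligibly to all the integrals below. Since $u^2/2$ is not critical, every cell that meets $\{|L-\ell|\le\sqrt b\}$ has $\sigma_m\asymp\sqrt b$.

Fix an integer $R>R_0$ and a small $\delta>0$, and let $\zeta=\sum_{n\le R}\psi_n$. Let $\omega$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\omega_l=\prod_{j\ne l}\omega(w_j/(\delta\sqrt b))$. We split $\chi$ into interior, facet and corner parts:
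$$
\chi=\phi^0+\sum_l\chi\,\omega_l\,\zeta(w_l)+\phi^1,\qquad\phi^0=\chi\prod_j\{1-\zeta(w_j)\}.
$$

*Step 1: the interior.* The function $\phi^0$ is the sum of the $\phi_m$ with $\underline m>R$. Summing Lemma 3(b) by means of Lemma 4 gives
$$
H(\phi^0)=\int_0^{\sqrt b}e^{-v}\gamma(\phi^0;\ell+v)\,dv+O(n_b/R)+o(n_b).
$$
On $W_m$ we have $|\nabla_w\phi^0|\le C(b^{-1/6}+R/\underline m)$. So (18) and Lemma 4 give, for $0\le v\le\sqrt b$,
$$
|\partial_v\gamma(\phi^0;\ell+v)|\le Cn_b(b^{-1/6}+Rb^{-1/2}\log b).
$$
Hence $H(\phi^0)-\gamma(\phi^0;\ell)=O(n_b/R)+o(n_b)$.

*Step 2: the corners.* We have $0\le\phi^1\le\chi$. On the support of $\phi^1$, one coordinate of $w$ is at most $R+1$ and another is at most $2\delta\sqrt b$. For small $\delta$, neither index can be the type of a relevant cell. By Lemma 4, each relevant $\mathcal M(v)$ contains $O(R\delta b^{(d-2)/2})$ such cells, and none if $d=2$. Lemma 3(a) gives $H(\phi^1)+\gamma(\phi^1;\ell)=O(R\delta n_b)+o(n_b)$.

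*Step 3: factorization near a facet.* Fix $l$ and write $g_i=g_{il}$. In this step constants may depend on $R$ and $\delta$. Define
$$
\tilde K(\theta_l)=\sum_i\log(1+e^{-\theta_lg_i}),\qquad\tilde L(y_l)=\sup_{\theta_l}\{-\theta_ly_l-\tilde K(\theta_l)\}.
$$
Let $\tilde\nu$ and $\tilde J$ be the measures $\nu$ and $J$ of the paired design with gaps $g_i$. Thus, for each set $B$ of blocks, $\tilde\nu$ puts mass $e^{\tilde L(y_B)}$ at $y_B=\sum_Bg_i$. For $y_l\le C/b$ we have $0\ge\tilde L(y_l)\ge-by_l-\tilde K(b)\ge-C$.

On the support of $\chi\omega_l\zeta(w_l)$, Lemma 1 places the saddlepoints of both $K$ and $K^{(l)}+\tilde K$ in the set
$$
-Cb^{-1/3}\le\theta_j\le C\quad(j\ne l),\qquad\vartheta:=\theta_l/b\ge c. \tag{24}
$$

Divide the permutations of block $i$ into three classes.

1. Those with $Y_{il}=0$.
2. Those obtained from the first class by exchanging the values $a_{il}$ and $a_{i,l+1}$. The exchange makes $Y_{il}=g_i$ and adds $0$ or $g_i$ to each other $Y_{ij}$.
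3. The rest. These have $Y_{il}\ge g_i^*:=g_i+\min(g_{i,l-1},g_{i,l+1})$, where an undefined gap is omitted.

Let $\mathcal Z_i^{(l)}\ge1$ be the part of $\mathcal Z_i$ coming from the first class. On (24) it follows that
$$
\mathcal Z_i=\mathcal Z_i^{(l)}(1+e^{-\theta_lg_i})(1+r_i),\qquad|r_i|\le C(g_ie^{-cbg_i}+e^{-cbg_i^*}).
$$
By (2) and (B4), these bounds sum to $o(1)$. Each differentiation of $r_i$ in $\theta'$ costs a factor at most $Cb^{1/4}$, because $Y_{ij}\le Cb^{1/4}$. Each differentiation in $\vartheta$ brings a factor $bg_i$ or $bY_{il}$, which is absorbed by reducing $c$. So, uniformly on (24),
$$
\partial_{\theta'}^p\partial_\vartheta^q\big(K-K^{(l)}-\tilde K\big)=o(b^{p/4}),\qquad p+q\le2. \tag{25}
$$
Taking suprema in the case $p=q=0$ gives, on the support in question,
$$
L(y)=L^{(l)}(y')+\tilde L(y_l)+o(1). \tag{26}
$$

Suppose also that $w_l\ge\delta$. Then $\vartheta\le C$ at both saddlepoints. On this bounded part of (24), in the variables $(\sqrt b\,\theta',\vartheta)$, the function $K^{(l)}+\tilde K$ has Hessian comparable to the identity and bounded third derivatives. This follows from (2), (7) and (B1). In these variables the first and second derivatives in (25) are $o(1)$. Hence the two saddlepoints differ by $o(1)$, and so do the Hessians evaluated at them. Thus
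$$
\nabla_{y'}L=\nabla L^{(l)}(y')+o(1),\qquad J(dy)=\{1+o(1)\}\,J^{(l)}(dy')\,\tilde J(dy_l). \tag{27}
$$

*Step 4: the contribution of a facet.* Put $\phi=\chi\omega_l$. On the facet, $O(b^{(d-2)/2})$ cells meet any level near $\ell$, and those meeting the support of $\phi$ are regular. Lemmas 3 and 4 on the facet give $\gamma_l(\ell)=O(n_b)$ and, uniformly for bounded $v$,
$$
e^{\ell+v}\,\mathbf E[\phi(Y);\,Y_l=0,\ L^{(l)}(Y')\ge\ell+v]=\gamma_l(\phi;\ell)+o(n_b). \tag{28}
$$

By (B4), an arrangement with $Y_l\le(R+1)^4/b$ has no block in the third class when $b$ is large. It therefore arises in exactly one way from an arrangement on the facet, by making the exchange in a set $B$ of blocks with $y_B=Y_l$. By (B2), the number of possible sets $B$ is bounded in terms of $R$ and $M$. The exchanges move $Y$ by $O(1/b)$, and so change $\phi$ and $L^{(l)}$ by $o(1)$. For each $B$, apply (26), and then (28) with $v=-\tilde L(y_B)\pm o(1)$. Summing over $B$ gives
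$$
H(\phi\,\zeta(w_l))=\gamma_l(\phi;\ell)\int\zeta\,d\tilde\nu+o(n_b). \tag{29}
$$

For $\gamma(\phi\,\zeta(w_l);\ell)$, note that no relevant cell has type $l$, so we may integrate over $y_l$ last. The range $w_l<\delta$ contributes $O(\delta n_b)$ and has $\tilde J$-measure $O(\delta)$, by Lemma 1(iii).

Fix $y_l$ with $w_l\ge\delta$, and use the partition of unity of the facet. In a facet cell of type $j$ we have $|\theta_j|\ge c$. Write $\{L(\cdot,y_l)=\ell\}$ and $\{L^{(l)}=\ell\}$ as graphs in direction $j$. By (26) they differ by $O(1)$ in $y_j$. Over this distance the weights change by $o(1)$, while $\theta_j$ and the density of $J^{(l)}$ change by factors $1+o(1)$. By (27), after removal of the density of $\tilde J$, the two surface integrals differ by $o(b^{-1/2})$ in each cell. Summing over cells and integrating over $y_l$ gives
$$
\gamma(\phi\,\zeta(w_l);\ell)=\gamma_l(\phi;\ell)\int\zeta\,d\tilde J+O(\delta n_b)+o(n_b). \tag{30}
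$$

*Step 5: removing the cutoffs.* Put $D_l^R=\int\zeta\,d(\tilde\nu-\tilde J)$. By the symmetry of the paired design, $D_l=\int\chi\,d(\tilde\nu-\tilde J)$, with $\chi$ constructed for $k=2$. Summing Lemma 3(c) over $m>R$ gives
$$
|D_l-D_l^R|\le C/R. \tag{31}
$$
In particular, $D_l$ and $D_l^R$ are bounded.

The count in Step 2, applied on the facet, gives $\gamma_l(\phi;\ell)=\gamma_l(\chi;\ell)+O(\delta n_b)$. On the facet, each of the first $l$ coordinates of $x$ is smaller than each of the others by at least $\bar g_l\ge c$. So the images of $\chi$ under the subgroup preserving $\{1,\dots,l\}$ sum to one there, and
$$
k!\,\gamma_l(\chi;\ell)=\binom kl\gamma_l(\ell).
$$
Steps 1 and 2, with (29)–(31), now give (23) with error $n_b\{O(1/R)+O(R\delta)+o(1)\}$. Let $b\to\infty$, then $\delta\to0$, and then $R\to\infty$. The statement about (4) follows from the last paragraph of Section 7.2. ∎

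### 7.4. Proof of Theorem 3

*Part (a).* Condition (B1) follows from Markov's inequality. For (B2) we use the boundedness of the gap densities and the following result of Daniels (1945). If $F_b$ is the empirical distribution function of $b$ independent uniform variables and $M\ge1$, then $\Pr(\sup_{0<z\le1}F_b(z)/z>M)\le1/M$. For (B4), a union bound shows that, for any fixed $C$, the probability that some $g_{ij}+g_{i,j+1}\le C/b$ is $b\cdot o(1/b)\to0$.

For (B3), let $h\le1$ be a power of 2 with $n=bh\ge M/2$, and let $T(\xi)$ be the sum in (B3). The gap density is at least some $f_0>0$ on an interval $[0,h_0]$ with $h_0\le1$. For $\xi\ge1$, the expectation of $T(\xi)$ is therefore at least
$$
f_0n\{h_0-\sin(\xi h_0)/\xi\}\ge c_0n.
$$
In this argument the constants depend only on the law of the rows. The summands of $T$ lie in $[0,2]$, so Chernoff's bound gives $\Pr(T(\xi)<c_0n/2)\le e^{-cn}$. Except with probability $e^{-cn}$, at most $Cn$ gaps are below $h$, and then $T$ has Lipschitz constant $Cn$.

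Use a grid of spacing $1/n$. For large $M$ we obtain $T\ge c_0n/4$ on $[1,4n^2]$, except with probability $Cn^3e^{-cn}$. The sum of these probabilities over the dyadic values of $h$ tends to zero as $M\to\infty$, uniformly in $b$. For $|\xi|\le1$ we have $T(\xi)\ge c\xi^2T(1)$. Rounding a general $h$ down to a power of 2, and rescaling $\xi$ accordingly, proves (B3).

*Part (b): convergence of the coefficients.* By the strong law, $K/b$ and its first two derivatives converge almost surely, uniformly on compact sets. The limit has positive definite Hessian. Insert in (1) a continuous cutoff that equals one for $|\theta|\le\rho$ and has compact support. The limit of $L/b$ is strictly increasing along rays, so the crossing points converge. By dominated convergence, the truncated version of $b^{1-d/2}\gamma(\ell)$ converges to a constant.

On the omitted part, some $w_j$ is at most $C\sqrt{b/\rho}$. Under (B1)–(B3), Lemmas 3(a) and 4 bound its contribution by $C\rho^{-1/2}$. With (a) and (21), this shows that $b^{1-d/2}\gamma(\ell)$ converges in probability to a finite positive constant.

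The same argument on the facet shows that $\gamma_l(\ell)/n_b$ converges in probability to a finite constant. The minimum of $L^{(l)}/b$ is $\log\binom kl$, and along rays with positive coordinates its limit increases from this value to $\log k!$. So the constant is positive exactly when $u^2/2>\log\binom kl$. Thus
$$
\binom kl\sqrt b\,\gamma_l(\ell)/\gamma(\ell)\to c_l(u)\quad\text{in probability},
$$
with $c_l(u)$ as stated.

*Convergence of the $D_l$.* Since $D_l$ is scale invariant, we may rescale each sequence of gaps so that its density at zero is one. The point processes $\{bg_{il}:i\le b\}$, $l=1,\dots,d$, then converge jointly to independent Poisson processes of unit rate. Independence holds because a block puts points in a bounded interval for two values of $l$ with probability $o(1/b)$.

Let $z_1\le z_2\le\cdots$ be the points for one $l$. Put $z_B=\sum_Bz_i$ and $F(\vartheta)=\sum_i\log(1+e^{-\vartheta z_i})$. Under (B1)–(B3), for large $b$,
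$$
D_l^R=\sum_B\zeta(z_B^{1/4})\sup_{\vartheta>0}e^{-\vartheta z_B-F(\vartheta)}-\frac1{\sqrt{2\pi}}\int_0^\infty\zeta(|F'|^{1/4})\sqrt{F''}\,d\vartheta. \tag{32}
$$
Consider sequences with $z_i\ge i/M$ that converge termwise to an infinite sequence. The sum in (32) has a bounded number of nonzero terms. The functions $F$, $F'$ and $F''$ converge locally uniformly on $(0,\infty)$ and decay exponentially at infinity, uniformly along the sequence. For the limit sequence, $|F'|\to\infty$ as $\vartheta\to0$, so small $\vartheta$ play no part. Hence (32) is continuous under such convergence.

By (a), for each $R$ the vector $(D_l^R)_l$ therefore converges in law to independent copies of the functional (32) of a unit Poisson process. By (31) and (a), these functionals are Cauchy in probability as $R\to\infty$. Call their limits $\mathcal D_l$. Using (31) once more, we get $(D_l)_l\Rightarrow(\mathcal D_l)_l$. Theorem 2 and (a) now give the limit in (b).

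*The support of $\mathcal D_l$.* Take a paired design satisfying (B1)–(B3), and adjoin one gap $\epsilon/b$. We compute the change in (32) as $\epsilon\to0$. For fixed $M$ and $R$, the following limits are uniform in the design.

First consider the sum. For a nonempty set $B$ of old blocks, the maximizing $\vartheta$ stays in a compact subset of $(0,\infty)$. So the old term splits into two terms, with and without the new block, each tending to half the old value. The empty set still contributes $1$. The new block alone contributes
$$
\sup_{\vartheta>0}\frac{e^{-\epsilon\vartheta}}{1+e^{-\epsilon\vartheta}}\,e^{-F(\vartheta)}\to\frac12 .
$$

Next consider the integral. On $\vartheta\le\epsilon^{-1/2}$, the new block changes $F'$ and $\sqrt{F''}$ by at most $\epsilon$, so this part changes by $o(1)$. On $\vartheta>\epsilon^{-1/2}$ the old blocks are negligible and $\zeta=1$. There the new block contributes
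$$
\frac1{\sqrt{2\pi}}\int_{\sqrt\epsilon}^\infty\frac{dv}{2\cosh(v/2)}\to\sqrt{\pi/8}.
$$
Thus $D_l^R$ changes by $-\alpha+o(1)$, where $\alpha=\sqrt{\pi/8}-1/2>0$.

The bound (31) remains true for the enlarged design, uniformly in $\epsilon\le1$. To see this, note that the new block adds at most $1/b$ to $y$, so the cells with $m>R$ still have $\tau\le b/M$ when $R$ is large. In that range the new block changes (8) only by a constant factor, and it can only increase the sums in (B3). These are the bounds used in Lemma 3(c). Hence $D_l$ itself changes by $-\alpha+o(1)$ as $\epsilon\to0$, uniformly for large $b$.

Now let $z$ lie in the support of $\mathcal D_l$, and let $\delta>0$. Let $E_b$ be the event that $b$ sampled gaps satisfy (B1)–(B3) and $|D_l-z|<\delta$. For large $M$ we have $\liminf\Pr(E_b)>0$. Take a small fixed $\epsilon<1/M$. Among $b+1$ gaps, the event that one is at most $\epsilon/b$ and the others satisfy $E_b$ has probability
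$$
(b+1)\Pr(g_{1l}\le\epsilon/b)\Pr(E_b).
$$
This is bounded away from zero, and on this event $|D_l-(z-\alpha)|\le2\delta$. Hence $\Pr(|\mathcal D_l-(z-\alpha)|\le2\delta)>0$. Since $\delta$ is arbitrary, $z-\alpha$ also lies in the support, which is therefore unbounded below. As $c_1(u)>0$ and the $\mathcal D_l$ are independent, the limit in (b) is nondegenerate. ∎

## References

Albers, W., Bickel, P. J. and van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Ann. Statist.* **4** 108–156.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183** 405–435.

Jacquet, P., Shamir, G. and Szpankowski, W. (2021). Precise minimax regret for logistic regression with categorical feature values. *Proc. Mach. Learn. Res.* **132** 755–771.

Jin, R. and Robinson, J. (1999). Saddlepoint approximation near the endpoints of the support. *Statist. Probab. Lett.* **45** 295–303.

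Kolassa, J. and Robinson, J. (2011). Saddlepoint approximations for likelihood ratio like statistics with applications to permutation tests. *Ann. Statist.* **39** 3357–3368.

Kourouklis, S. (1984). A large deviation result for the likelihood ratio statistic in exponential families. *Ann. Statist.* **12** 1510–1521.

Niu, Z., Huang, Z., Ray Choudhury, J. and Katsevich, E. (2024). Saddlepoint approximations for plug-in resampling. arXiv:2407.08911.

Osipov, L. V. (1981). On large deviations for sums of random vectors in $R^k$. *J. Multivariate Anal.* **11** 115–126.

Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory* **42** 40–47.

Robinson, J. (1982). Saddlepoint approximations for permutation tests and confidence intervals. *J. Roy. Statist. Soc. Ser. B* **44** 91–101.

Robinson, J., Ronchetti, E. and Young, G. A. (2003). Saddlepoint approximations and tests based on multivariate M-estimates. *Ann. Statist.* **31** 1154–1169.

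Samonenko, I. and Robinson, J. (2015). A new permutation test statistic for complete block designs. *Ann. Statist.* **43** 90–101.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23** 175–186.

Szpankowski, W. (1998). On asymptotics of certain recurrences arising in universal coding. *Probl. Inf. Transm.* **34** 142–146.
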